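# Relative discretization error and mesh adaptation for spatial regression with PDE penalization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the mixed Finite Element estimator of spatial regression with PDE penalization on a convex polytope in dimension $d=2,3$, assuming $H^2$ regularity for the penalized operator and its adjoint. To every mildly graded mesh that reproduces the Dirichlet datum we attach an explicit number $\eta$. When $\eta$ is below a fixed threshold, the discretization error at the data locations is at most $C\eta$ times the worst-case scale of bias and noise. The constant is independent of the number and position of the observations and of the smoothing parameter $\lambda$. For every design and every small $\varepsilon$ we construct a mesh with $\eta\le 6\varepsilon$ and at most $C\varepsilon^{-d/2}\mathcal N$ elements, where $\mathcal N\le C(1+\lambda^{-d/4})$ is computed from the design. For small $\lambda$ and sufficiently dense, evenly spread locations, no linear space reaches the same relative accuracy with a dimension of smaller order. We also obtain a pointwise error bound and compare the computed estimator with the pointwise minimax risk.

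## 1 Introduction

In this work we analyze the discretization error of Spatial Regression with PDE penalization (SR-PDE) [4, 5]. The method estimates a field $f_0$ from $n$ noisy point values by least squares, with the penalty $\lambda\int_\Omega(Lf-u)^2$. The minimizer $\hat f$ and its misfit $\hat g=L\hat f-u$ are approximated by a pair $(\hat f_h,\hat g_h)$ of Finite Element functions of degree $r$. Setting $g_0=Lf_0-u$, Theorem 3 of Azzimonti [4] states that

$$
\begin{aligned}
&\|f_0-\mathbb E\hat f_h\|_n^2+\lambda\big[\|f_0-\mathbb E\hat f_h\|_{H^1}^2+\|g_0-\mathbb E\hat g_h\|_{L^2}^2\big]\\
&\qquad\le C\big[h^{2r}\big(|f_0|^2_{W^{r+1,p}}+\lambda|g_0|^2_{W^{r,p}}\big)+\lambda\|g_0\|_{L^2}^2\big].
\end{aligned}\tag{1.1}
$$

Here $p>d$, the mesh is quasi-uniform, the PDE is $W^{2,p}$-regular, and $g_0$ vanishes on the Dirichlet boundary. Three questions are left open in [4]. The noise is not analyzed. The estimators $\hat f_h$ and $\hat f$ are not compared, because $\hat g$ is singular at the data locations. Finally, the concluding chapter asks for a local refinement that keeps the discretization error below the bias and the noise.

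Several later works concern these questions. Arnone, Kneip, Nobile and Sangalli [2] prove the consistency of both estimators on planar domains. Chen, Zhang and Zou [9, Theorem 2.8] consider quasi-uniform locations. They show that the discrete estimator inherits the rate of the continuous one if the squared error of the discrete solution operator is $O(\lambda)$ and the discrete space is not too large. A related balance for Gaussian process priors is studied in [18]. Minimax rates under an approximate physical law are obtained for kernel estimators in [13, 16]. In optimal control the same functional is known as pointwise tracking, and its discretization is analyzed for a fixed set of points; see, e.g., [1, 6]. Refinement indicators for discrete thin-plate splines are tested numerically in [15].

We give a bound that holds uniformly over all designs and on locally refined meshes. Let the domain be a convex polytope, let $L$ and its adjoint be $H^2$-regular, and let the Dirichlet datum be reproduced by the initial mesh. For every design and every $\lambda>0$, Theorems 1 and 3 below provide arbitrarily fine meshes such that

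$$
\mathbb E\|\hat f_h-\hat f\|_n^2\le C\Big(\frac{\mathcal N}{N}\Big)^{4/d}\Big[\lambda\big(\|g_0\|_{L^2}^2+|f_0|_{H^2}^2\big)+\frac{\sigma^2\mathcal N}{n}\Big].\tag{1.2}
$$

Here $N$ is the number of elements, $\sigma^2$ is the noise variance, and $\mathcal N$ bounds, up to a constant, the equivalent degrees of freedom of $\hat f$. The bracket is the scale of the statistical error, so (1.2) is a relative error bound. It is of second order in $N^{-1/d}$, with no logarithm, in spite of the singularities of $\hat g$. The misfit $g_0$ only needs to be square integrable. On these meshes the elements far from the data do not shrink as $\lambda\to0$, so the proof cannot rely on an absolute error bound as in [9].

We borrow several tools. The local bandwidth of Section 2 is modeled on the partitions of Birman and Solomyak [7] and on the auxiliary function of Shen [19]. Lemma 3 is a Calderón–Zygmund argument [20], with a sweeping of sources in place of kernel estimates. Lemma 4 is a version of the $L^2$ estimates on mildly graded meshes of Eriksson [14] and Demlow and Stevenson [10]. Measuring an approximation relative to the regularized kernel matrix is customary in kernel regression; see, e.g., [3]. The step that appears to be new is Lemma 5, which bounds the Galerkin error generated by arbitrary point sources by a small multiple of the regularized norm of their potential.

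Section 2 recalls the model and defines the local bandwidth. Section 3 collects regularity estimates. Section 4 describes the discretization and proves the key lemma. Section 5 derives the global and pointwise error bounds. Section 6 constructs the meshes and proves lower bounds on their size. Section 7 discusses the limits of the results.

## 2 Surface estimator for pointwise data

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded open convex polytope. We write $\|\cdot\|$ and $\|\cdot\|_E$ for the norms of $L^2(\Omega)$ and $L^2(E\cap\Omega)$, and $D^2$ for the Hessian. The open ball with center $x$ and radius $t$ is $Q(x,t)$, and $kQ$ is the concentric ball with $k$ times the radius.

Let $Lf=-\operatorname{div}(\mathbf K\nabla f)+\mathbf b\cdot\nabla f+cf$. Let $V$ be the set of $f\in H^2(\Omega)$ such that

$$
f=h_D\ \text{ on }\Gamma_D,\qquad \mathbf K\nabla f\cdot\mathbf n=h_N\ \text{ on }\Gamma_N,\qquad \mathbf K\nabla f\cdot\mathbf n+\gamma f=h_R\ \text{ on }\Gamma_R,
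$$

where $\Gamma_D,\Gamma_N,\Gamma_R$ partition $\partial\Omega$. Let $H^1_D$ be the space of $H^1$ functions vanishing on $\Gamma_D$. Given $u\in L^2(\Omega)$, set

$$
a(w,v)=\int_\Omega(\mathbf K\nabla w\cdot\nabla v+v\,\mathbf b\cdot\nabla w+cwv)+\int_{\Gamma_R}\gamma wv,\qquad
F(v)=\int_\Omega uv+\int_{\Gamma_N}h_Nv+\int_{\Gamma_R}h_Rv .
$$

The next two assumptions hold throughout.

**Assumption 1.** *The tensor $\mathbf K$ is symmetric, uniformly positive definite and Lipschitz. The coefficients $\mathbf b$, $c\ge0$ and $\gamma\ge0$ are bounded, and $a$ is coercive on $H^1_D$.*

**Assumption 2.** *Let $F_0\in L^2(\Omega)$ and $\mathbf F\in(H^1_D)^d$. If $w\in H^1_D$ satisfies $a(w,v)=\int_\Omega (F_0v+\mathbf F\cdot\nabla v)$ for all $v\in H^1_D$, then $\|w\|_{H^2}\le C(\|F_0\|+\|\mathbf F\|_{H^1})$. The same is true with $a(v,w)$ in place of $a(w,v)$.*

If $\Gamma_D=\partial\Omega$ and $\mathbf b$ is Lipschitz, Assumption 2 follows from Assumption 1 and convexity [17, Theorem 3.2.1.2].

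We observe $z_i=f_0(p_i)+\epsilon_i$, $i=1,\dots,n$, where $f_0\in V$ and the errors are independent, with mean zero and variance $\sigma^2$. The locations $p_i\in\Omega$ are arbitrary and may coincide. We equip $\mathbb R^n$ with $\langle\mathbf q,\mathbf q'\rangle_n=n^{-1}\sum_iq_iq_i'$ and the associated norm $\|\cdot\|_n$. Where a vector is expected, a function stands for its values at the locations.

**Problem 1.** *Find $\hat f\in V$ minimizing $J(f)=\|\mathbf z-f\|_n^2+\lambda\|Lf-u\|^2$.*

Constants $C$ depend only on $\Omega$, the boundary partition and $a$, and from Section 4 on also on $r$ and the mesh constants of Assumption 3. In particular they never depend on $n$, the locations, $\lambda$ or the data.

For $\varphi\in L^2(\Omega)$ let $B\varphi\in H^1_D$ solve $a(B\varphi,v)=\int\varphi v$ for all $v\in H^1_D$. Then $V=f_0+B(L^2(\Omega))$. For a finite signed measure $\nu$ on $\bar\Omega$, define $B^*\nu\in L^2(\Omega)$ by $\int\varphi\,B^*\nu=\int B\varphi\,d\nu$. If $\nu$ has an $L^2$ density, this is the weak solution of the adjoint problem. Set

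$$
\mu=\frac1n\sum_i\delta_{p_i},\qquad \nu_{\mathbf q}=\frac1n\sum_iq_i\delta_{p_i},\qquad T\varphi=(B\varphi(p_i))_{i=1}^n,
$$

so that $T^*\mathbf q=B^*\nu_{\mathbf q}$. We shall use

$$
|\mathbf q|_\lambda^2=\|T^*\mathbf q\|^2+\lambda\|\mathbf q\|_n^2,\qquad |||(f,g)|||^2=\|f\|_n^2+\lambda\|g\|^2 .
$$

As a function of the misfit, $J$ is a coercive quadratic functional. Its unique minimizer satisfies

$$
\hat g=T^*\hat{\mathbf q},\qquad \hat{\mathbf q}=(\mathbf z-\hat f)/\lambda,\qquad J(\hat f)=\lambda|\hat{\mathbf q}|_\lambda^2. \tag{2.1}
$$

The fitted values are affine in $\mathbf z$, with smoothing matrix $S=TT^*(TT^*+\lambda)^{-1}$.

### 2.1 Local bandwidth

For $x\in\bar\Omega$ define

$$
\rho(x)=\sup\{t\in(0,1]:\ t^{4-d}\mu(Q(x,t))\le\lambda\},\qquad \mathcal N=\int_\Omega\rho^{-d}. \tag{2.2}
$$

The supremum is attained, since the balls are open. Hence

$$
\mu(Q(x,t))\le\lambda\rho(x)^{d-4}\qquad\text{for } t\le\rho(x). \tag{2.3}
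$$

We have $\rho\ge\min\{1,\lambda^{1/(4-d)}\}$. Moreover $\rho$ is 1-Lipschitz, because $Q(y,t-|x-y|)\subset Q(x,t)$.

We use the following covers repeatedly. Let $\tau:\bar\Omega\to[0,1]$ be 1-Lipschitz and positive on a set $U$. By Vitali's lemma, $U$ is covered by countably many balls $Q_j=Q(x_j,\tau_j/8)$, with $x_j\in U$ and $\tau_j=\tau(x_j)$, such that the balls $\frac15Q_j$ are disjoint. We call this a *$\tau$-cover* of $U$. On $4Q_j\cap\bar\Omega$ we have $\tau_j/2\le\tau\le3\tau_j/2$, so these sets have bounded overlap.

For $x\in\bar\Omega$ and $t\le1$, the convex set $Q(x,t)\cap\Omega$ contains a ball of radius $t/C$. Therefore a $\rho$-cover of $\bar\Omega$ has at most $C\mathcal N$ balls. For the same reason, the scaled Sobolev and Bramble–Hilbert inequalities [8] hold on these sets with uniform constants.

**Lemma 1.** *We have $\mathcal N\le C(1+\lambda^{-d/4})$ and $\operatorname{tr}S+\lambda^{-1}\int\rho^{4-d}\,d\mu\le C\mathcal N$.*

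*Proof.* If $\rho(x)<1$, then $(2\rho(x))^{4-d}\mu(Q(x,2\rho(x)))>\lambda$. Thus $\rho(x)^{-4}\le CM\mu(x)/\lambda$, where $M$ is the Hardy–Littlewood maximal operator. The weak type inequality $|\{M\mu>\ell\}|\le C\mu(\mathbb R^d)/\ell$ (see [20]) and $d/4<1$ give $\int_\Omega(M\mu)^{d/4}\le C$. This proves the first claim.

Take a $\rho$-cover of $\bar\Omega$. By (2.3),

$$
\int\rho^{4-d}d\mu\le C\sum_j\rho_j^{4-d}\mu(Q_j)\le C\lambda\mathcal N .
$$

Assign each $p_i$ to a ball $Q_j$ containing it. Let $(T_0\varphi)_i$ be the value at $p_i$ of the $L^2(Q_j\cap\Omega)$ projection of $B\varphi$ on affine functions. Then $T_0$ has rank at most $C\mathcal N$, and $|(T\varphi-T_0\varphi)_i|\le C\rho(p_i)^{2-d/2}\|\varphi\|$. The Hilbert–Schmidt norm therefore satisfies $\|T-T_0\|_{HS}^2\le C\lambda\mathcal N$. If $s_k$ are the singular values of $T$, we conclude that

$$
\operatorname{tr}S\le\sum_k\min\{1,s_k^2/\lambda\}\le\operatorname{rank}T_0+\lambda^{-1}\|T-T_0\|^2_{HS}\le C\mathcal N.\qquad\square
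$$

The pair $(\mathbb E\hat f,\mathbb E\hat g)$ is the estimator for the noiseless data $\mathbf z=f_0$. For these data, minimality gives $\lambda\|g_0\|^2=J(\hat f)+|||(\hat f-f_0,\hat g-g_0)|||^2$. Together with Lemma 1, this yields

$$
|||(\mathbb E\hat f-f_0,\mathbb E\hat g-g_0)|||^2\le\lambda\|g_0\|^2,\qquad 
\mathbb E\|\hat f-\mathbb E\hat f\|_n^2=\frac{\sigma^2}{n}\operatorname{tr}S^2\le C\frac{\sigma^2\mathcal N}{n}. \tag{2.4}
$$

These are the scales of bias and noise with which we compare the discretization error.

## 3 Regularity analysis

For a Lipschitz function $\omega$ and $v,w\in H^1_D$, the product rule gives

$$
a(\omega v,w)-a(v,\omega w)=\int_\Omega\big[v\,\mathbf K\nabla\omega\cdot\nabla w-w\,\mathbf K\nabla\omega\cdot\nabla v+vw\,\mathbf b\cdot\nabla\omega\big]. \tag{3.1}
$$

Apply this to the pairs $(\omega w,w)$ and $(w,\omega w)$. The terms containing $\nabla w$ cancel, and coercivity with Young's inequality yields

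$$
\|\omega w\|_{H^1}^2\le C\min\{|a(\omega^2w,w)|,|a(w,\omega^2w)|\}+C\|w\nabla\omega\|^2. \tag{3.2}
$$

**Lemma 2.** *Let $w=B\phi$ or $w=B^*\phi$, with $\phi\in L^2(\Omega)$. Let $Q=Q(x,t)$, with $x\in\bar\Omega$ and $t\le1$.*

*(i) $t^2\|D^2w\|_Q+t^{d/2}\|w\|_{L^\infty(Q\cap\Omega)}\le C(t^2\|\phi\|_{4Q}+\|w\|_{4Q})$.*

*(ii) If $\tau:\bar\Omega\to(0,1]$ is 1-Lipschitz, then $\|\tau^2D^2w\|\le C(\|\tau^2\phi\|+\|w\|)$.*

*(iii) If $\nu$ is concentrated on $Q\cap\bar\Omega$, there are $\zeta,\psi\in L^2(\Omega)$, vanishing outside $4Q$, such that*

$$
B^*\nu=\zeta+B^*\psi,\qquad \|\zeta\|+t^2\|\psi\|\le Ct^{2-d/2}|\nu|(\bar\Omega).
$$

*Proof.* In (3.2) take a cutoff $\omega$ equal to one on $2Q$ and supported in $4Q$. This gives $t\|\nabla w\|_{2Q}\le C(t^2\|\phi\|_{4Q}+\|w\|_{4Q})$. Let $\chi$ be a smooth cutoff equal to one on $Q$ and supported in $2Q$. By (3.1), $\chi w$ solves one of the problems of Assumption 2 with

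$$
F_0=\chi\phi-\mathbf K\nabla\chi\cdot\nabla w\pm w\,\mathbf b\cdot\nabla\chi,\qquad\mathbf F=w\,\mathbf K\nabla\chi .
$$

Hence $\|D^2w\|_Q\le C(\|\phi\|_{2Q}+t^{-1}\|\nabla w\|_{2Q}+t^{-2}\|w\|_{2Q})$. The scaled Sobolev inequality completes (i). Squaring (i) and summing over a $\tau$-cover proves (ii).

For every $\varphi\in L^2(\Omega)$, (i) gives

$$
\Big|\int B\varphi\,d\nu\Big|\le Ct^{-d/2}|\nu|(\bar\Omega)\big(\|t^2\varphi\|_{4Q}+\|B\varphi\|_{4Q}\big).
$$

Thus $(t^2\varphi,B\varphi)|_{4Q\cap\Omega}\mapsto\int B\varphi\,d\nu$ is a well defined bounded functional on a subspace of $L^2(4Q\cap\Omega)^2$. By the Riesz theorem it equals $\int\zeta\varphi+\int\psi B\varphi$, with $\zeta,\psi$ as in (iii). $\square$

Part (iii) replaces a singular source with a square integrable one, without changing the potential outside $4Q$. We use it to bound second derivatives on any set around which the sources are not too concentrated.

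**Lemma 3.** *Let $m\ge0$ and $\xi$ be bounded measurable functions on $\Omega$, let $E\subset\bar\Omega$ be closed and nonempty, and let $\Lambda\ge1$. Suppose that*

$$
\int_{Q(x,t)\cap\Omega}m\le\Lambda\lambda\,t^d\rho(x)^{-4} \tag{3.3}
$$

*holds when $x\in E$ and $t<\rho(x)/4$, and also when $x\in\bar\Omega$ and $t=\rho(x)/4$. Then, for every $\psi\in L^2(\Omega)$, the function $G=B^*(\xi m+\psi)$ satisfies*

$$
\|\rho^2D^2G\|_E^2\le C\Big(\|G\|^2+\|\rho^2\psi\|^2+\Lambda\lambda\int_\Omega\xi^2m\Big).
$$

*Proof.* By Lebesgue's differentiation theorem, $\rho^4m\le C\Lambda\lambda$ almost everywhere on $E$. Hence $\|\rho^2\xi m\|_E^2\le C\Lambda\lambda\int_E\xi^2m$.

Let $\tau=\min\{\operatorname{dist}(\cdot,E),\rho/10\}$ and take a $\tau$-cover of $\bar\Omega\setminus E$. We claim that

$$
\int_{Q_j\cap\Omega}m\le C\Lambda\lambda\,\tau_j^d\rho(x_j)^{-4}.
$$

If $\tau_j=\rho(x_j)/10$, use (3.3) at $x_j$ with $t=\rho(x_j)/4$. Otherwise there is $x\in E$ with $|x-x_j|=\tau_j$, and $\rho(x)\ge0.9\rho(x_j)>9\tau_j$. In this case use (3.3) on $Q(x,2\tau_j)\supset Q_j$.

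Split $\Omega\setminus E$ into disjoint measurable sets $U_j\subset Q_j$, and apply Lemma 2(iii) to each source $\xi m1_{U_j}$. By the claim and the Cauchy–Schwarz inequality, the resulting functions satisfy

$$
\|\zeta_j\|^2+\|\rho^2\psi_j\|^2\le C\rho(x_j)^4\tau_j^{-d}\Big(\int_{U_j}|\xi|m\Big)^2\le C\Lambda\lambda\int_{U_j}\xi^2m .
$$

Set $\zeta=\sum_j\zeta_j$ and $\tilde\psi=\xi m1_E+\sum_j\psi_j$. By bounded overlap both series converge in $L^2(\Omega)$, and

$$
G=\zeta+B^*(\psi+\tilde\psi),\qquad \|\zeta\|^2+\|\rho^2\tilde\psi\|^2\le C\Lambda\lambda\int_\Omega\xi^2m .
$$

The function $\zeta$ belongs to $H^2(\Omega)$, as a difference of two such functions. It vanishes on $E$, since no ball $4Q_j$ meets $E$. Therefore $D^2\zeta=0$ almost everywhere on $E$. The result follows from Lemma 2(ii), applied to $G-\zeta$ with weight $\rho$. $\square$

## 4 Finite Element estimator

Let $\mathcal T_h$ be a conforming simplicial mesh of $\Omega$, with element diameters $h_K$. Let $V_h^r$ be the space of continuous piecewise polynomials of degree $r\ge1$, let $V^r_{h,D}=V_h^r\cap H^1_D$, and let $I_h$ be the Lagrange interpolant.

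**Assumption 3.** *The mesh is shape regular, $\bar\Gamma_D$ is a union of its faces, and $h_D$ is the trace of a function in $V^r_h$. There is a $\kappa$-Lipschitz function $h:\bar\Omega\to(0,1]$ such that $h_K\le h(x)\le C_0h_K$ for all $K\in\mathcal T_h$ and $x\in K$.*

The number $\kappa\in(0,1/2]$ is fixed in Lemma 4. It depends on the PDE, on $r$ and on the shape regularity, but not on $C_0$. Quasi-uniform meshes correspond to a constant function $h$. The discrete problem is that of [4].

**Problem 2.** *Find $(\hat f_h,\hat g_h)\in V_h^r\times V^r_{h,D}$, with $\hat f_h=h_D$ on $\Gamma_D$, such that for all $v_h\in V^r_{h,D}$*

$$
a(\hat f_h,v_h)=F(v_h)+\int_\Omega\hat g_hv_h,\qquad \lambda a(v_h,\hat g_h)=\langle\mathbf z-\hat f_h,v_h\rangle_n. \tag{4.1}
$$

For $f\in H^2(\Omega)$ let $R_hf\in V_h^r$ be the Ritz projection. It equals $I_hf$ on $\Gamma_D$, and $a(f-R_hf,v_h)=0$ for $v_h\in V^r_{h,D}$. Put $B_h=R_hB$, and let $B_h^*\nu\in V^r_{h,D}$ solve $a(v_h,B_h^*\nu)=\int v_h\,d\nu$. Then $\int\varphi\,B_h^*\nu=\int B_h\varphi\,d\nu$.

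Define $T_h$, $S_h$ and $|\cdot|_{\lambda,h}$ as in Section 2, with $B_h$ in place of $B$. For any $f\in V$ with misfit $g=Lf-u$, the system (4.1) is equivalent to

$$
\hat f_h=R_hf+B_h(\hat g_h-g),\qquad \hat g_h=T_h^*\hat{\mathbf q}_h,\qquad\hat{\mathbf q}_h=(\mathbf z-\hat f_h)/\lambda. \tag{4.2}
$$

It has a unique solution, because $T_hT_h^*+\lambda$ is invertible.

### 4.1 Galerkin error in weighted norms

Set $\|v\|_-=\|h^{-1}\nabla v\|+\|h^{-2}v\|$ and $\|w\|_+=\|h\nabla w\|+\|w\|$. Insert the factors $h^{-1}$ and $h$ in each term of $a$, using the trace inequality for $v/h$ and $hw$ in the Robin term. This gives

$$
|a(v,w)|\le C\|v\|_-\big(\|hw\|_{H^1}+\kappa\|w\|\big)\le C\|v\|_-\|w\|_+ . \tag{4.3}
$$

The function $h$ varies by at most a factor two on each element. The usual interpolation estimates [8] thus imply

$$
\|f-I_hf\|_-\le C\|D^2f\|,\qquad\|f-I_hf\|_+\le C\|h^2D^2f\|. \tag{4.4}
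$$

**Lemma 4.** *If $\kappa$ is small enough, then $\|B^*\phi-B_h^*\phi\|_+\le C\|h^2D^2B^*\phi\|$ for all $\phi\in L^2(\Omega)$.*

*Proof.* Let $G=B^*\phi$, $e=G-B_h^*\phi$, $e_h=I_hG-B_h^*\phi$ and $Z=\|h^2D^2G\|$. By Galerkin orthogonality, (4.3) and (4.4),

$$
\|e\|^2=a(Be-I_hBe,e)\le C\|e\|\big(\|he\|_{H^1}+\kappa\|e\|\big).
$$

For small $\kappa$ we deduce $\|e\|_+\le C\|he\|_{H^1}$. Since $\|e-e_h\|_+\le CZ$, inequality (3.2) gives

$$
\|e_h\|_+^2\le C\|he_h\|_{H^1}^2+CZ^2\le C|a(h^2e_h,e_h)|+C\kappa^2\|e_h\|^2+CZ^2 .
$$

Let $v_h=I_h(h^2e_h)\in V^r_{h,D}$. On an element $K$ we have $h^2e_h-v_h=y-I_hy$, where $y=(h^2-\bar h^2)e_h$ and $\bar h$ is any value of $h$ on $K$. By the inverse inequality,

$$
\|y\|_{L^\infty(K)}+h_K\|\nabla y\|_{L^\infty(K)}\le C\kappa\bar hh_K|K|^{-1/2}\|e_h\|_K ,
$$

and the same bound holds for $I_hy$. Therefore $\|h^2e_h-v_h\|_-\le C\kappa\|e_h\|$ and $\|v_h\|_-\le C\|e_h\|_+$. Using $a(v_h,e)=0$, we obtain

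$$
|a(h^2e_h,e_h)|=|a(h^2e_h-v_h,e_h)+a(v_h,e_h-e)|\le C\kappa\|e_h\|_+^2+CZ\|e_h\|_+ .
$$

For small $\kappa$ it follows that $\|e_h\|_+\le CZ$, and hence $\|e\|_+\le CZ$. The constant $C_0$ has not been used. $\square$

### 4.2 Galerkin error for point sources

The concentration of the design around $x$, between the scales $t$ and $\rho(x)$, is measured by

$$
A(x,t)=\max\Big\{1,\ \sup_{t\le t'\le\rho(x)}\frac{\rho(x)^4\,\mu(Q(x,t'))}{\lambda\,(t')^{d}}\Big\},
$$

with $A(x,t)=1$ for $t>\rho(x)$. By (2.3), $A(x,t)\le(\rho(x)/t)^d$ for $t\le\rho(x)$. Writing $A_h(x)=A(x,h(x))$, we define the *resolution number* of the mesh as

$$
\eta=\sup_{x\in\bar\Omega}\Big(\frac{h(x)}{\rho(x)}\Big)^2A_h(x)^{1/2}\big(1+\log A_h(x)\big). \tag{4.5}
$$

It depends only on $h$, the locations and $\lambda$. For a fixed design and a fixed $\lambda$, it tends to zero with $\max h$.

**Lemma 5.** *Let Assumption 3 hold and $\eta\le1/16$. Given $\mathbf q\in\mathbb R^n$, $x\in\bar\Omega$ and $\alpha\in\{0,1\}$, set $\nu=\nu_{\mathbf q}+\alpha\delta_x$ and*

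$$
\mathcal E=\eta\big(\|B^*\nu\|+\sqrt\lambda\,\|\mathbf q\|_n\big)+\alpha\big(\sqrt\eta\,\rho(x)\big)^{2-d/2}.
$$

*Then $\|B^*\nu-B_h^*\nu\|\le C\mathcal E$. Moreover, for every $f$ in $V$ or in $B(L^2(\Omega))$,*

$$
\Big|\int(f-R_hf)\,d\nu\Big|\le C\mathcal E\,\|D^2f\|.
$$

*Proof.* Notice that $h\le\sqrt\eta\,\rho\le\rho/4$. We assign each point shared by several elements to one of them, so that the elements partition $\bar\Omega$.

*Step 1: replacing measures with functions.* For a measure $\nu'$, let $\Pi\nu'$ be the function that on each $K$ is the polynomial of degree $r$ with the same moments, up to order $r$, as $\nu'|_K$. By scaling, $|\Pi\nu'|\le C|\nu'|(K)/|K|$ on $K$. Put

$$
\operatorname{osc}(\nu')^2=\sum_Kh_K^{4-d}|\nu'|(K)^2 .
$$

The measure $\nu'-\Pi\nu'$ annihilates $V_h^r$, and $\|f-I_hf\|_{L^\infty(K)}\le Ch_K^{2-d/2}\|D^2f\|_K$. Consequently, for all $f\in H^2(\Omega)$,

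$$
\Big|\int f\,d(\nu'-\Pi\nu')\Big|\le C\operatorname{osc}(\nu')\|D^2f\|,\qquad\|B^*(\nu'-\Pi\nu')\|+\|h^2\Pi\nu'\|\le C\operatorname{osc}(\nu'). \tag{4.6}
$$

If $y\in K$, then $K\subset Q(y,2h(y))$. Hence

$$
h_K^{4-d}\mu(K)\le2^d\lambda A_h(y)\big(h(y)/\rho(y)\big)^4\le2^d\lambda\eta^2 .
$$

By the Cauchy–Schwarz inequality, $\sum_K|\nu_{\mathbf q}|(K)^2/\mu(K)\le\|\mathbf q\|_n^2$, where elements without data are omitted. Thus $\operatorname{osc}(\nu_{\mathbf q})\le C\eta\sqrt\lambda\|\mathbf q\|_n$. Since $\operatorname{osc}(\delta_x)\le h(x)^{2-d/2}$, we obtain $\operatorname{osc}(\nu)\le C\mathcal E$.

*Step 2: second derivatives generated by the design.* Let $m=\mu(K)/|K|$ on each $K$. By Step 1, $\Pi\nu_{\mathbf q}=\xi m$ with $\int\xi^2m\le C\|\mathbf q\|_n^2$.

If $h(y)\le t\le\rho(y)/4$, the elements meeting $Q(y,t)$ lie in $Q(y,3t)$. Therefore

$$
\int_{Q(y,t)\cap\Omega}m\le\mu(Q(y,3t))\le CA_h(y)\lambda t^d\rho(y)^{-4}.
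$$

For $t=\rho(y)/4$ the factor $A_h(y)$ can be omitted, by (2.3). The resulting bound for the integral also holds for $t<h(y)$. Indeed, the elements involved then lie in $Q(y,3h(y))$ and have volume at least $h(y)^d/C$, so that $m\le CA_h(y)\lambda\rho(y)^{-4}$ on them.

For $k\ge0$ let $E_k$ be the closure of $\{A_h\le2^k\}$, and let $E_{-1}=\emptyset$. These sets exhaust $\bar\Omega$. Both sides of (3.3) are continuous in the center, so Lemma 3 applies to each nonempty $E_k$ with $\Lambda=C2^k$. On $E_k\setminus E_{k-1}$ we have $A_h>2^{k-1}$, and thus $(h/\rho)^4\le C\eta^22^{-k}(k+1)^{-2}$. Summing over $k$, we find for every $\psi\in L^2(\Omega)$ that

$$
\|h^2D^2G\|\le C\eta\big(\|G\|+\|\rho^2\psi\|+\sqrt\lambda\,\|\mathbf q\|_n\big),\qquad G=B^*(\Pi\nu_{\mathbf q}+\psi). \tag{4.7}
$$

*Step 3: the additional point source.* Let $t=\sqrt\eta\,\rho(x)$. By Lemma 2(iii) on $Q(x,t)$, write $B^*\delta_x=\zeta+B^*\psi$. Since $\rho\le2\rho(x)$ on $Q(x,4t)$,

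$$
\|h^2\psi\|\le\eta\|\rho^2\psi\|\le4t^2\|\psi\|\le Ct^{2-d/2}.
$$

Split $B^*\Pi\nu=G_1+\alpha G_2$, where

$$
G_1=B^*(\Pi\nu_{\mathbf q}+\alpha\psi),\qquad G_2=B^*(\Pi\delta_x-\psi)=\zeta-B^*(\delta_x-\Pi\delta_x).
$$

By (4.6), $\|G_2\|\le Ct^{2-d/2}$. Lemma 2(ii) with weight $h$ then gives $\|h^2D^2G_2\|\le Ct^{2-d/2}$. Again by (4.6), $\|G_1\|\le\|B^*\nu\|+C\mathcal E$, so (4.7) gives $\|h^2D^2G_1\|\le C\mathcal E$. By Lemma 4, the function $e=B^*\Pi\nu-B_h^*\Pi\nu$ satisfies $\|e\|_+\le C\mathcal E$.

*Step 4: conclusion.* For $f$ as in the statement, $f-R_hf\in H^1_D$ and $I_hf-R_hf\in V^r_{h,D}$. Galerkin orthogonality in both arguments gives

$$
\int(f-R_hf)\,\Pi\nu=a(f-R_hf,B^*\Pi\nu)=a(f-R_hf,e)=a(f-I_hf,e).
$$

Therefore

$$
\int(f-R_hf)\,d\nu=\int f\,d(\nu-\Pi\nu)+a(f-I_hf,e).
$$

Both terms are bounded by $C\mathcal E\|D^2f\|$, by (4.6), (4.3) and (4.4). For $f=B\varphi$ the left-hand side equals $\int\varphi\,(B^*\nu-B_h^*\nu)$, which proves the $L^2$ bound. $\square$

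## 5 Error of the Finite Element estimator

Lemma 5 with $\alpha=0$ shows that, for all $\mathbf q$ and for $f$ in $V$ or in $B(L^2(\Omega))$,

$$
\|(T-T_h)^*\mathbf q\|\le C\eta|\mathbf q|_\lambda,\qquad|\langle\mathbf q,f-R_hf\rangle_n|\le C\eta|\mathbf q|_\lambda\|D^2f\|. \tag{5.1}
$$

We fix $\eta_0\in(0,1/16]$ such that $C\eta_0\le1/2$ in (5.1), and we assume $\eta\le\eta_0$ in this section. Then $\frac12|\mathbf q|_\lambda\le|\mathbf q|_{\lambda,h}\le\frac32|\mathbf q|_\lambda$. We also set $M_0^2=\|g_0\|^2+\|D^2f_0\|^2$.

To treat the noise we need the kriging variance associated with the penalty,

$$
P(x)^2=\min_{\mathbf q\in\mathbb R^n}\big\{\|B^*(\delta_x-\nu_{\mathbf q})\|^2+\lambda\|\mathbf q\|_n^2\big\}. \tag{5.2}
$$

Let $\mathbf q_x$ be the minimizer and $G_x=B^*(\delta_x-\nu_{\mathbf q_x})$. The normal equation is $\lambda\mathbf q_x=TG_x$. Define $P_h(x)$, $\mathbf q_{x,h}$ and $G_{x,h}$ in the same way from $B_h^*$, and let

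$$
\mathcal E(x)=\eta P(x)+\big(\sqrt\eta\,\rho(x)\big)^{2-d/2}.
$$

**Lemma 6.** *For all $x\in\bar\Omega$ we have $|\mathbf q_x-\mathbf q_{x,h}|_\lambda+\|G_x-G_{x,h}\|\le C\mathcal E(x)$. Moreover $\operatorname{tr}S_h\le C\mathcal N$.*

*Proof.* Let $\mathbf e=\mathbf q_x-\mathbf q_{x,h}$ and $G'=B_h^*(\delta_x-\nu_{\mathbf q_x})$. Then $G_{x,h}=G'+T_h^*\mathbf e$, and $\|G_x-G'\|\le C\mathcal E(x)$ by Lemma 5. Subtracting the two normal equations and testing with $\mathbf e$, we get

$$
|\mathbf e|_{\lambda,h}^2=\int G_x\,(T-T_h)^*\mathbf e+\int(G_x-G')\,T_h^*\mathbf e\le C\mathcal E(x)|\mathbf e|_{\lambda,h}.
$$

This proves the first claim. In particular $P_h\le C(P+\rho^{2-d/2})$.

The measure $\delta_{p_i}$ equals $\nu_{\mathbf q}$ when $\mathbf q$ is $n$ times the $i$-th coordinate vector. Minimizing in (5.2) thus gives $P(p_i)^2=n\lambda S_{ii}$, and likewise $P_h(p_i)^2=n\lambda(S_h)_{ii}$. By Lemma 1,

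$$
\lambda\operatorname{tr}S_h=\int P_h^2\,d\mu\le C\lambda\operatorname{tr}S+C\int\rho^{4-d}d\mu\le C\lambda\mathcal N.\qquad\square
$$

We can now state the main result.

**Theorem 1.** *Let Assumptions 1–3 hold, with $\eta\le\eta_0$. The following bounds hold for every design, every $\lambda>0$ and every $f_0\in V$.*

*(i) For every data vector $\mathbf z$,*

$$
|||(\hat f_h-\hat f,\hat g_h-\hat g)|||^2\le C\eta^2\big(J(\hat f)+\lambda\|D^2\hat f\|^2\big).
$$

*(ii) The means of the two estimators satisfy*

$$
|||(\mathbb E[\hat f_h-\hat f],\mathbb E[\hat g_h-\hat g])|||^2\le C\eta^2\lambda\|g_0\|^2+C\min\big\{\eta^2\lambda\|D^2f_0\|^2,\ \|f_0-R_hf_0\|_n^2\big\}.
$$

*(iii) The mean square discretization error satisfies*

$$
\mathbb E\|\hat f_h-\hat f\|_n^2\le C\eta^2\Big(\lambda M_0^2+\frac{\sigma^2\mathcal N}{n}\Big).
$$

*Proof.* Let $\mathbf e=\hat{\mathbf q}-\hat{\mathbf q}_h$. By (2.1) and by (4.2) with $f=\hat f$,

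$$
\lambda\mathbf e=\hat f_h-\hat f=(R_h\hat f-\hat f)+T_h(\hat g_h-\hat g),\qquad\hat g_h-\hat g=-T_h^*\mathbf e-(T-T_h)^*\hat{\mathbf q},
$$

the first identity being in $\mathbb R^n$. Testing it with $\mathbf e$ gives

$$
|\mathbf e|_{\lambda,h}^2=\langle\mathbf e,R_h\hat f-\hat f\rangle_n-\int T_h^*\mathbf e\;(T-T_h)^*\hat{\mathbf q}. \tag{5.3}
$$

By (5.1), $|\mathbf e|_{\lambda,h}\le C\eta(\|D^2\hat f\|+|\hat{\mathbf q}|_\lambda)$. The same two identities show that

$$
|||(\hat f_h-\hat f,\hat g_h-\hat g)|||^2\le2\lambda|\mathbf e|^2_{\lambda,h}+C\eta^2\lambda|\hat{\mathbf q}|_\lambda^2 . \tag{5.4}
$$

Since $\lambda|\hat{\mathbf q}|_\lambda^2=J(\hat f)$, this proves (i).

For (ii), take $\mathbf z=f_0$. Then $|\hat{\mathbf q}|_\lambda\le\|g_0\|$, and $\hat f=f_0+B(\hat g-g_0)$ with $\|\hat g-g_0\|\le\|g_0\|$. Split $\hat f$ in this way in (5.3). Bound the contribution of $B(\hat g-g_0)$ by (5.1), and that of $f_0$ by the better of (5.1) and the Cauchy–Schwarz inequality. We obtain

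$$
|\mathbf e|_{\lambda,h}\le C\eta\|g_0\|+C\min\{\eta\|D^2f_0\|,\ \lambda^{-1/2}\|f_0-R_hf_0\|_n\},
$$

and (5.4) gives (ii).

The left-hand side of (iii) equals $\|\mathbb E[\hat f_h-\hat f]\|_n^2+\sigma^2n^{-1}\|S-S_h\|_{HS}^2$. With $\Sigma=TT^*+\lambda$ and $\Sigma_h=T_hT_h^*+\lambda$,

$$
S-S_h=\lambda\Sigma_h^{-1}\big[(T-T_h)T^*+T_h(T-T_h)^*\big]\Sigma^{-1}.
$$

By (5.1), the operators $\Sigma_h^{-1/2}(T-T_h)$ and $(T-T_h)^*\Sigma^{-1/2}$ have norm at most $C\eta$. The operators $\Sigma^{-1/2}$ and $\Sigma_h^{-1/2}$ have norm at most $\lambda^{-1/2}$. Finally, $\|T^*\Sigma^{-1/2}\|^2_{HS}=\operatorname{tr}S$ and $\|\Sigma_h^{-1/2}T_h\|^2_{HS}=\operatorname{tr}S_h$. By Lemmas 1 and 6,

$$
\|S-S_h\|_{HS}^2\le C\eta^2(\operatorname{tr}S+\operatorname{tr}S_h)\le C\eta^2\mathcal N .
$$

Together with (ii), this proves (iii). $\square$

**Remark 1.** Part (ii) and (2.4) give

$$
|||(\mathbb E\hat f_h-f_0,\mathbb E\hat g_h-g_0)|||\le(1+C\eta)\sqrt\lambda\,\|g_0\|+C\min\{\eta\sqrt\lambda\,\|D^2f_0\|,\ \|f_0-R_hf_0\|_n\}.
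$$

By (4.2) we also have $\|f_0-\mathbb E\hat f_h\|_{H^1}\le\|f_0-R_hf_0\|_{H^1}+C\|g_0-\mathbb E\hat g_h\|$. In the setting of [4], both Ritz errors are $O(h^r|f_0|_{W^{r+1,p}})$. Hence, under our assumptions and for $\lambda\le1$, we recover (1.1) without the term $|g_0|_{W^{r,p}}$ and without any boundary condition on $g_0$.

**Remark 2.** The inequalities (5.1) remain true when $\lambda$ is increased. Part (i) therefore holds, with the same mesh and the same $\eta$, for every larger smoothing parameter, including one selected from the data.

**Remark 3.** If $h_D$ is interpolated rather than reproduced, Theorem 1 holds with $C\|h_D-I_hh_D\|^2_{L^\infty(\Gamma_D)}$ added to each right-hand side. To see this, let $e_D\in H^1(\Omega)$ equal $h_D-I_hh_D$ on $\Gamma_D$ and satisfy $a(e_D,v)=0$ for $v\in H^1_D$. For $f\in V$, apply Step 4 of Lemma 5 to $f-R_hf-e_D\in H^1_D$. The only new term is $\int e_D\Pi\nu_{\mathbf q}$. By the weak maximum principle, it is bounded by $C\|\mathbf q\|_n\|h_D-I_hh_D\|_{L^\infty(\Gamma_D)}$.

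The discretization error is also small locally. For $x\in\Omega$ define

$$
\theta(x)=\Big(\sqrt\eta\,\max\Big\{1,\frac{\rho(x)}{\operatorname{dist}(x,\partial\Omega)}\Big\}\Big)^{2-d/2}.
$$

At points at least one bandwidth away from the boundary, $\theta(x)=\eta^{1-d/4}$. The minimax lower bound used below is the one-dimensional subfamily argument of Donoho [11]. What we add is its transfer to the computable estimator.

**Theorem 2.** *Under the hypotheses of Theorem 1, for every $x\in\Omega$,*

$$
\mathbb E|\hat f_h(x)-\hat f(x)|^2\le C\theta(x)^2P(x)^2\Big(M_0^2+\frac{\sigma^2}{n\lambda}\Big).
$$

*Suppose in addition that $u$ and the boundary data vanish, that the errors are Gaussian, and that $\lambda=\sigma^2/(nR^2)$ for some $R>0$. Let $\mathcal F_R=\{f\in V:\|Lf\|\le R\}$. Then*

$$
\sup_{f_0\in\mathcal F_R}\mathbb E|\hat f_h(x)-f_0(x)|^2\le\frac54\big(1+C\theta(x)\big)^2\,\inf_{\tilde f}\sup_{f_0\in\mathcal F_R}\mathbb E|\tilde f-f_0(x)|^2,
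$$

*where the infimum is over all estimators based on the same design.*

*Proof.* Let $t=\min\{\rho(x),\operatorname{dist}(x,\partial\Omega)\}$. Take a smooth bump $v$ supported in $Q(x,t)$, with $0\le v\le v(x)=1$ and $\|Lv\|^2\le Ct^{d-4}$. By (2.3), $\|v\|_n^2\le\lambda t^{d-4}$. Thus

$$
1=\int G_xLv+\langle\mathbf q_x,v\rangle_n\le CP(x)t^{d/2-2}.
$$

It follows that $P(x)>0$ and $\mathcal E(x)\le C\theta(x)P(x)$.

The function $w=\hat f-f_0=B(\hat g-g_0)$ satisfies $w(x)-\langle\mathbf q_x,w\rangle_n=\int G_x(\hat g-g_0)$. By (2.1) and the normal equation, $\int G_x\hat g=\langle\mathbf q_x,\mathbf z-\hat f\rangle_n$. Hence

$$
\hat f(x)-f_0(x)=\langle\mathbf q_x,\mathbf z-f_0\rangle_n-\int G_xg_0. \tag{5.5}
$$

The same computation for $\hat f_h-R_hf_0=B_h(\hat g_h-g_0)$ gives

$$
\hat f_h(x)-f_0(x)=\langle\mathbf q_{x,h},\mathbf z-f_0\rangle_n-\int G_{x,h}g_0-\int(f_0-R_hf_0)\,d(\delta_x-\nu_{\mathbf q_{x,h}}).
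$$

Write the last measure as $(\delta_x-\nu_{\mathbf q_x})+\nu_{\mathbf q_x-\mathbf q_{x,h}}$. By Lemmas 5 and 6, the last integral is bounded by $C\mathcal E(x)\|D^2f_0\|$. Subtracting (5.5) and using Lemma 6 again proves the first claim.

Under the additional hypotheses, (5.5) shows that the maximal risk of $\hat f(x)$ over $\mathcal F_R$ is $R^2\|G_x\|^2+\sigma^2\|\mathbf q_x\|_n^2/n=R^2P(x)^2$. Since $M_0\le CR$, the maximal risk of $\hat f_h(x)$ is at most $(1+C\theta(x))^2R^2P(x)^2$.

It remains to bound the minimax risk from below. We have $G_x\ne0$, since otherwise $\mathbf q_x=0$ and $P(x)=0$. Consider the fields $f_\xi=\xi BG_x/\|G_x\|\in\mathcal F_R$, with $|\xi|\le R$. Their values at the locations are $\xi\lambda\mathbf q_x/\|G_x\|$, and $f_\xi(x)=\xi P(x)^2/\|G_x\|$. If $\mathbf q_x=0$, the data carry no information on $\xi$ and the minimax risk is at least $R^2P(x)^2$.

Otherwise there is a sufficient statistic with law $N(\xi,\varsigma^2)$, where $\varsigma^2=R^2\|G_x\|^2/(\lambda\|\mathbf q_x\|_n^2)$. By [12], the minimax quadratic risk for a normal mean in $[-R,R]$ is at least $\frac45R^2\varsigma^2/(R^2+\varsigma^2)$. Here this equals $\frac45R^2\|G_x\|^2/P(x)^2$. Multiplying by $P(x)^4/\|G_x\|^2$ gives the lower bound $\frac45R^2P(x)^2$. $\square$

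## 6 Mesh adaptation

### 6.1 Construction of the mesh

Fix a conforming mesh $\mathcal T_0$ that resolves $\Gamma_D$, reproduces $h_D$ and satisfies the matching condition for bisection of [21]. We use the following facts from [21]; see in particular Theorems 5.1 and 5.2 there. All meshes obtained from $\mathcal T_0$ by bisection are uniformly shape regular. Moreover, if an element $K$ of a conforming mesh is bisected and conformity is restored with the fewest bisections, then every new element $K'$ satisfies

$$
h_K+\operatorname{dist}(K,K')\le Ch_{K'}, \tag{6.1}
$$

with $C$ depending only on $\mathcal T_0$.

**Theorem 3.** *For every design, every $\lambda>0$ and every $0<\varepsilon\le\kappa^2/16$, bisection of $\mathcal T_0$ produces a mesh that satisfies Assumption 3, with $C_0$ depending only on $\mathcal T_0$, and*

$$
\eta\le6\varepsilon,\qquad\#\mathcal T_h\le C\varepsilon^{-d/2}\mathcal N\le C\varepsilon^{-d/2}(1+\lambda^{-d/4}).
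$$

*Proof.* We first define the function $h$. As functions of $t$, $A(x,t)$ is nonincreasing and $t^dA(x,t)$ is nondecreasing. Since $2d/7<1$, the map $t\mapsto tA(x,t)^{2/7}$ is continuous and increases strictly from $0$ to $\infty$. Define $h_*$ and $h$ by

$$
h_*(x)\,A(x,h_*(x))^{2/7}=\sqrt\varepsilon\,\rho(x),\qquad h(x)=\inf_{y\in\bar\Omega}\big[h_*(y)+\kappa|x-y|\big].
$$

The bounds $1\le A(x,t)\le(\rho(x)/t)^d$ give $\varepsilon^{7/2}\rho\le h_*\le\sqrt\varepsilon\rho$. Thus $h$ is $\kappa$-Lipschitz, bounded away from zero, and at most one. Since $h\le h_*$, monotonicity gives $(h/\rho)^2\le\varepsilon A_h^{-4/7}$. Therefore

$$
\eta\le\varepsilon\sup_{A\ge1}A^{-1/14}(1+\log A)\le6\varepsilon .
$$

Next we bound $\int h^{-d}$. Let

$$
A^*(x)=1+\frac{\rho(x)^4}{\lambda}\sup_{0<t\le\rho(x)/2}\frac{\mu(Q(x,t))}{t^d}.
$$

Given $x$, choose $y$ with $h_*(y)+\kappa|x-y|\le2h(x)$. Then $|x-y|\le2\sqrt\varepsilon\rho(x)/\kappa\le\rho(x)/2$, so $\rho(y)$ is comparable with $\rho(x)$. Since $2h(x)\ge h_*(y)$,

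$$
2h(x)\,A(y,2h(x))^{2/7}\ge\sqrt\varepsilon\,\rho(y).
$$

We claim that $A(y,2h(x))\le CA^*(x)$. Let $2h(x)\le t\le\rho(y)$, so that $Q(y,t)\subset Q(x,2t/\kappa)$. If $2t/\kappa\le\rho(x)/2$, the ratio $\rho(y)^4\mu(Q(y,t))/(\lambda t^d)$ is at most $CA^*(x)$. Otherwise $t\ge\kappa\rho(y)/6$, and the ratio is at most $(6/\kappa)^d$ by (2.3). This proves the claim, and hence

$$
h(x)^{-d}\le C\varepsilon^{-d/2}\rho(x)^{-d}A^*(x)^{2d/7}.
$$

Take a $\rho$-cover of $\bar\Omega$. For $x\in Q_j$, the balls in the definition of $A^*(x)$ lie in $Q(x_j,\rho_j)$, whose mass is at most $\lambda\rho_j^{d-4}$. The weak type inequality for the restriction of $\mu$ to this ball gives

$$
|\{x\in Q_j\cap\Omega:\ A^*(x)>1+\ell\}|\le C\rho_j^d/\ell .
$$

As $2d/7<1$, we get $\int_{Q_j\cap\Omega}(A^*)^{2d/7}\le C\rho_j^d$. Summing over the at most $C\mathcal N$ balls yields $\int_\Omega h^{-d}\le C\varepsilon^{-d/2}\mathcal N$.

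Finally we build the mesh. As long as some element has $h_K>\min_Kh$, bisect it and restore conformity. By (6.1), each new element satisfies

$$
\max_{K'}h\le\min_Kh+\kappa\big(h_K+\operatorname{dist}(K,K')+h_{K'}\big)\le C_0h_{K'} .
$$

The elements of $\mathcal T_0$ satisfy such a bound too, because $h\le1$. Since $\inf h>0$, the process stops. The final mesh satisfies Assumption 3 and has at most $C\int_\Omega h^{-d}$ elements. $\square$

For $6\varepsilon\le\eta_0$, Theorem 1(iii) and Theorem 3 give (1.2).

### 6.2 Lower bounds

Let $0<s\le d$ and $C_1\ge1$. We say that the design is *$s$-regular down to the scale $t_0$* if

$$
C_1^{-1}t^s\le\mu(Q(p_i,t))\le C_1t^s\qquad\text{for all } i\text{ and all }t\in[t_0,1],
$$

and some location $p$ has distance at least $1/C_1$ from $\partial\Omega$. Locations evenly spread over a region have $s=d$, and locations evenly spread along finitely many segments have $s=1$. In this subsection the constants may also depend on $s$ and $C_1$.

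We suppose here that $u$ and the boundary data vanish. Then $\lambda\|D^2\hat f\|^2\le CJ(\hat f)$. By Theorem 1(i) and Theorem 3, applied with $\varepsilon/C$, a mesh of $C\varepsilon^{-d/2}\mathcal N$ elements ensures

$$
|||(\hat f_h-\hat f,\hat g_h-\hat g)|||^2\le\varepsilon^2J(\hat f)\qquad\text{for all }\mathbf z. \tag{6.2}
$$

**Theorem 4.** *Let $u$ and the boundary data vanish, and set $\beta=4-d+s$. There is $\lambda_0\in(0,1]$ such that the following holds for $\lambda\le\lambda_0$, $0<\varepsilon\le1/2$ and every design that is $s$-regular down to a scale $t_0\le(\varepsilon^2\lambda)^{1/\beta}$.*

*(i) $\mathcal N\le C\lambda^{-s/\beta}$. Hence (6.2) is achieved with at most $C\varepsilon^{-d/2}\lambda^{-s/\beta}$ elements.*

*(ii) If a linear space $Y\subset L^2(\Omega)$ satisfies $\lambda\operatorname{dist}(\hat g,Y)^2\le\varepsilon^2J(\hat f)$ for all $\mathbf z$, then $\dim Y\ge C^{-1}(\varepsilon^2\lambda)^{-s/\beta}$.*

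*(iii) If a mesh satisfies Assumption 3 with constant $h$, and $\|\hat f_h-\hat f\|_n^2\le J(\hat f)$ for all $\mathbf z$, then $\#\mathcal T_h\ge C^{-1}\lambda^{-d/\beta}$.*

*Proof.* Let $t_\lambda=\lambda^{1/\beta}\in[t_0,1]$. A ball of radius $t\le t_\lambda/2$ that contains a location has mass at most $C_1t_\lambda^s$. Hence $\rho\ge t_\lambda/C$. For $t_\lambda\le t\le1$, every point with $\rho(x)<t$ is within distance $t$ of a location. A maximal $2t$-separated set of locations has at most $C_1t^{-s}$ points, so $|\{\rho<t\}|\le Ct^{d-s}$. Summation over dyadic values of $t$ proves (i).

For the lower bounds, let $t_0\le t\le t'\le1/(4C_1)$. A maximal $4t$-separated set of locations in $Q(p,t')$ has at least $(t'/t)^s/C$ points. Around each of them place a smooth bump, equal to one within distance $t$ and supported within distance $2t$. The supports are disjoint and lie in $Q(p,3t')\subset\Omega$. The span $\mathcal Z$ of these bumps thus satisfies

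$$
\dim \mathcal Z\ge C^{-1}(t'/t)^s,\qquad\|v\|_n^2\ge C^{-1}t^\beta\|Lv\|^2\quad\text{for }v\in \mathcal Z. \tag{6.3}
$$

To prove (ii), take $t'=1/(4C_1)$ and $t=C_2(\varepsilon^2\lambda)^{1/\beta}$, with $C_2\ge1$ large. Choose $\lambda_0$ so small that $t\le t'$. By (6.3) and the min-max principle, $TT^*$ has at least $\dim \mathcal Z$ eigenvalues not smaller than $2\varepsilon^2\lambda$.

Suppose that $\dim Y<\dim \mathcal Z$. Then the span of the corresponding eigenvectors contains $\mathbf q\neq0$ with $T^*\mathbf q\perp Y$. For $\mathbf z=(TT^*+\lambda)\mathbf q$ we have $\hat{\mathbf q}=\mathbf q$, and the hypothesis on $Y$ gives

$$
\|T^*\mathbf q\|^2\le\varepsilon^2\big(\|T^*\mathbf q\|^2+\lambda\|\mathbf q\|_n^2\big)\le\tfrac34\|T^*\mathbf q\|^2 .
$$

This is impossible, since $T^*\mathbf q\ne0$.

To prove (iii), take $t'=\min\{h,1/(4C_1)\}$. The restrictions to $Q(p,3t')$ of the functions in $V_h^r$ form a space of bounded dimension. Let $t=t'/C_3$, with $C_3\ge1$ so large that the dimension bound in (6.3) exceeds it. If $t\ge t_0$, some nonzero $v\in \mathcal Z$ is orthogonal to $V_h^r$ for $\langle\cdot,\cdot\rangle_n$. With $\mathbf z=v$,

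$$
\|v\|_n\le\|v-\hat f_h\|_n\le2J(\hat f)^{1/2}\le2\sqrt\lambda\,\|Lv\| ,
$$

and (6.3) gives $t\le Ct_\lambda$. The last bound is also true if $t<t_0$. Since $h\le4C_1t'$, we conclude that $h\le Ct_\lambda$, which proves (iii). $\square$

**Remark 4.** For $s=d$, the bounds (i) and (ii) are both of order $\varepsilon^{-d/2}\lambda^{-d/4}$. Linear elements are then optimal in both parameters among all linear spaces, so a higher degree cannot improve the order in (6.2). For $s<d$ and fixed $\varepsilon$, the order in $\lambda$ is optimal. For instance, locations along two crossing segments in the plane idealize the cross-shaped echo-Doppler design of [4]. In this case the adapted mesh has $O(\lambda^{-1/3})$ elements, while a quasi-uniform mesh needs at least a multiple of $\lambda^{-2/3}$.

## 7 Discussion and future developments

We have bounded the distance between the discrete and the continuous SR-PDE estimators, uniformly in the design and in the smoothing parameter. This gives an a priori answer to the mesh adaptation question of [4]: the mesh is determined by the locations, $\lambda$ and the tolerance, before the responses are observed. The comparison is with the worst-case bias over an $H^2$ ball. A particular field may have a smaller bias, and adapting to it would require a posteriori information.

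Some restrictions remain. Assumption 2 excludes reentrant corners and many mixed boundary conditions. The constants $\kappa$ and $\eta_0$ are not given numerical values, and we report no simulations. The lower bounds concern regular designs only, and for $s<d$ they do not determine the optimal dependence on $\varepsilon$. Extending Lemma 5 to the parabolic penalties of [4, Chapter 3] is a natural next step.
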